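\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\tp}{\operatorname{top}}

\title{Approximating Minimum Cost Source Selection for Generic Controllability of RLC Networks Within $11/6+\epsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the cheapest way to control a connected network of resistors, capacitors and uncoupled inductors whose values are unknown and independent. The candidate inputs are voltage sources in series with branches and current sources across pairs of nodes, each with a non-negative cost. The selected sources must make the network controllable for almost all element values. The problem contains weighted tree augmentation and is therefore APX-hard. It combines a covering requirement on a tree with a spanning tree requirement, and meeting the two separately can lose a factor arbitrarily close to two, even if both are met optimally. We give a deterministic $(11/6+\epsilon)$-approximation algorithm that runs in polynomial time for every fixed $\epsilon>0$. It is a local search in which each source has at most three duties, however many modes it excites. We make its exchange step tractable by contracting the congested edges of the tree, and we bound the cost of repairing these contractions using the history of the search.
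\end{abstract}

\section{Introduction}\label{sec:intro}
An RLC network is a linear system whose inputs are its voltage and current sources. Suppose that its graph and the type of each branch are known, but the element values are not. Given a priced list of permissible sources, we want the cheapest selection that controls the network for almost all values.

Moothedath, Chaporkar and Belur \cite{MCB} use this task to motivate minimum cost constrained input selection. They then work with structured systems $\dot x=Ax+Bu$, in which the non-zero entries of $A$ and $B$ vary independently. Their approximation ratio is $\Delta$, which is one more than the largest number of non-top linked strongly connected components influenced by one input. Two examples show what this leaves open for circuits.

\subsection{Series Loop Example}
Place two capacitors $\theta_1,\theta_2$, a resistor $\theta_3$ and a voltage source in one loop. The capacitor voltages satisfy
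\[
\theta_1\dot x_1=\theta_2\dot x_2=(u-x_1-x_2)/\theta_3 .
\]
All entries of $A$ and $B$ are non-zero, so their pattern is structurally controllable. The circuit is never controllable, because $\theta_1x_1-\theta_2x_2$ is constant. The pattern misses the charge trapped between the capacitors. To control all such charges, the current sources must contain a spanning tree of a certain graph.

\subsection{Tree Network Example}\label{sec:tree}
Replace each edge of a tree by a resistor and a capacitor in parallel. Then $A$ is diagonal, and a current source across two nodes excites exactly the cells on the path between them. Thus $\Delta$ can be of the order of the number of states. However, selecting current sources here means covering the edges of a tree by paths. This is the weighted tree augmentation problem (WTAP), which can be approximated within a factor below two.

A general network shows both effects, and one source may serve both purposes. We ask whether a ratio below two is still possible. A two-stage method, such as the one in \cite{MCB}, cannot achieve this by optimizing for each purpose separately (Remark~\ref{rem:two}). We show that the ratio $11/6+\epsilon$ is attainable. Here $11/6=1+\frac12+\frac13$ is the greedy ratio for set cover with sets of size three.

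Structural controllability was introduced by Lin \cite{Lin}, and constrained input selection for structured systems is NP-hard \cite{PKA}. For general linear systems the best achievable ratio is of logarithmic order unless P${}={}$NP, and a greedy method attains it \cite{Ols,Wol}. Systems with dependent entries are treated in \cite{Mur}. The role of separability, capacitor cutsets and inductor loops in the generic controllability of circuits is studied in \cite{Lu}, and \cite{HS} gives a behavioral treatment of RLC networks. Sections~\ref{sec:graph} and~\ref{sec:red} derive a criterion of this kind in the form we need. They are preparatory, and the contribution of the paper is the algorithm.

For WTAP, the ratio $2$ of \cite{FJ} was improved by Traub and Zenklusen to $1+\ln 2+\epsilon$ \cite{TZ1} and then to $3/2+\epsilon$ \cite{TZ2}. See \cite{CDKS} for a further improvement and \cite{RZZ} for Steiner variants. None of these problems has an additional spanning tree requirement.

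We use several ideas from that literature. The local search with a harmonic potential is from \cite{TZ2}; see also \cite{GLL}. Lemma~\ref{lem:dec} adapts the decomposition theorem of \cite{TZ1}, which builds on \cite{CN}, to covering vertices. Contracting tree edges that a fractional solution covers many times is an idea of Adjiashvili \cite{Adj}.

The new difficulty is that one exchange may add an unbounded number of sources, and their savings in the spanning tree interact. The dynamic program of \cite{TZ1} does not account for this interaction. Our results are as follows.

\noindent$\bullet$ We show that the best exchange for both requirements together can be found in polynomial time when the current spanning tree has bounded congestion (Lemma~\ref{lem:dp}).

\noindent$\bullet$ We show that bounded congestion can be maintained throughout the search at an arbitrarily small relative cost (Theorem~\ref{th:ratio}).

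\noindent$\bullet$ For every fixed $\epsilon>0$, we obtain a polynomial time $(11/6+\epsilon)$-approximation for source selection (Theorem~\ref{th:main}). We know of no earlier ratio below two for this problem.

Section~\ref{sec:prob} states the problem and Section~\ref{sec:graph} gives the controllability criterion. Section~\ref{sec:red} reduces source selection to a problem on a tree, which Section~\ref{sec:alg} approximates. Section~\ref{sec:cases} treats special cases and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:prob}
Let $G=(V,E)$ be a connected graph without self-loops. Parallel edges are allowed. We call its vertices \emph{nodes} and its edges \emph{branches}. Each branch $e$ is a resistor, an inductor or a capacitor of value $\theta_e>0$. Orient the branches, ground one node, and let $D$ be the incidence matrix with the ground row removed.

A candidate source $j$ has a rational cost $p(j)\geqslant0$. It is either a voltage source in series with a branch or a current source across two distinct nodes. An unselected voltage source is a short circuit, and an unselected current source is an open circuit. For a selection $W$, the node potentials $\phi$, element voltages $v$ and currents $i$ satisfy
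\begin{equation}\label{eq:net}
\begin{gathered}
Di=B_1u,\qquad v-D^T\phi=B_2u,\\
a_e(\tfrac{d}{dt})v_e=b_e(\tfrac{d}{dt})i_e\quad(e\in E).
\end{gathered}
\end{equation}
Here $(a_e(s),b_e(s))$ is $(1,\theta_e)$ for a resistor, $(1,\theta_es)$ for an inductor and $(\theta_es,1)$ for a capacitor. A current source contributes the signed incidence vector of its node pair to $B_1$. A voltage source contributes the unit vector of its branch to $B_2$. Write \eqref{eq:net} as $M(\frac{d}{dt})z=B_Wu$, where $z=(\phi,v,i)$.

\begin{defn}\label{def:con}
The network is controllable from $W$ if $[M(s)\ \ B_W]$ has full row rank for all $s\in\mathbb C$. It is generically controllable from $W$ if this holds for all positive $\theta$ outside the zero set of some non-zero polynomial.
\end{defn}

Suppose $G$ has no cycle of capacitors and no cutset of inductors. Then the algebraic equations in \eqref{eq:net} can be eliminated, leaving $\dot x=Ax+Bu$ with the capacitor voltages and inductor currents as states. Definition~\ref{def:con} becomes the Hautus test for $(A,B)$, which is the setting described in \cite{MCB}. We also allow the remaining networks, for which the definition is that of behavioral controllability \cite{PW}.

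\begin{prob}\label{prob:src}
Given a network that is generically controllable from the set of all candidates, find a selection $W$ from which it is generically controllable and which minimizes $p(W)=\sum_{j\in W}p(j)$.
\end{prob}

We denote the minimum by $p^\star$. With unit costs, the problem asks for the fewest sources.

\section{Graph Theoretic Condition for Generic Controllability}\label{sec:graph}
A \emph{mode} at $s\in\mathbb C$ is a pair $(\phi,i)$ with $Di=0$ and $a_e(s)(D^T\phi)_e=b_e(s)i_e$ for all $e$. It is \emph{hidden} from $W$ if $i_e=0$ on every branch with a selected voltage source, and $\phi$ takes equal values at the two nodes of every selected current source.

\begin{lem}\label{lem:hid}
The network is controllable from $W$ if and only if no non-zero mode is hidden from $W$.
\end{lem}
\begin{proof}
Write a row vector as $(\phi^T,-i^T,\gamma^T)$, according to the three groups of equations in \eqref{eq:net}. It annihilates $M(s)$ exactly when $Di=0$ and $(i_e,(D^T\phi)_e)=\gamma_e(a_e(s),b_e(s))$ for all $e$. Since $(a_e(s),b_e(s))\neq(0,0)$, these vectors correspond bijectively to the modes at $s$. Such a vector annihilates $B_W$ exactly when its mode is hidden.
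\end{proof}

A \emph{block} of $G$ is a maximal connected subgraph with no cut node of its own. Any two branches of a block lie on a common cycle. A block is \emph{mixed} if it has branches of at least two types. The \emph{block tree} $T$ has a vertex for each node and for each block, and joins every block to its nodes. A voltage source \emph{touches} the block of its branch. A current source touches the blocks on the path of $T$ between its two nodes.

\begin{lem}\label{lem:modes}
(1) For every positive $\theta$ and every mixed block $\beta$, there is a non-zero mode whose branch voltages and currents vanish outside $\beta$.

(2) For generic $\theta$, the branch voltages and currents of each non-zero mode at $s\neq0$ vanish outside one mixed block, and the nodes of that block have pairwise distinct potentials.
\end{lem}
\begin{proof}
Every cycle lies in a block, so a mode restricts to a mode of each block, with potentials taken up to a constant. Conversely, a mode of a block $\beta$ extends to $G$. To extend it, put zero current on the other branches and give each node the potential of the node of $\beta$ through which it is attached.

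For $s\ne0$ the admittance of $e$ is $y_e=\kappa_es^{d_e}$. Here $d_e=0,-1,1$ and $\kappa_e=1/\theta_e,1/\theta_e,\theta_e$ for a resistor, an inductor and a capacitor respectively. Let $\Psi_\beta(y)$ be the sum, over the spanning trees of $\beta$, of the products of their admittances. By the matrix-tree theorem, $\beta$ has a non-zero mode at $s$ if and only if $\Psi_\beta(y)=0$.

Any two branches $e,f$ of $\beta$ lie on a cycle, so there are two spanning trees that differ by exchanging $e$ and $f$. If $\beta$ is mixed, $\Psi_\beta$ therefore contains two different powers of $s$ with positive coefficients, and it has a non-zero root. This proves (1). If $\beta$ is not mixed, $\Psi_\beta$ is a monomial in $s$ and has no such root.

For (2) we use the known fact that $\Psi_\beta(y)$ is irreducible \cite{COSW}. Indeed, it is homogeneous and has degree one in each variable of $\beta$. A factorization would therefore split the branches into two non-empty sets, each meeting all spanning trees in a fixed number of branches. This contradicts the exchange above.

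Let $\Psi'$ be the polynomial of another block, or of the graph obtained from $\beta$ by identifying two nodes. It is non-zero, and it either involves other variables than $\Psi_\beta$ or has smaller degree. Hence $\Psi_\beta$ and $\Psi'$ are coprime, and their common zeros in $\mathbb C^E$ have dimension at most $|E|-2$. The vectors $(y_es^{-d_e})_e$, with $y$ a common zero and $s\neq0$, then lie in an algebraic set of dimension at most $|E|-1$.

For generic $\theta$, the vector $\kappa$ avoids these finitely many sets. Then no two blocks have non-zero modes at the same $s\neq0$. Also, a non-zero mode of $\beta$ at $s\ne0$ cannot have two equal potentials, since it would remain a non-zero mode after identifying the two nodes.
\end{proof}

\begin{theorem}\label{th:crit}
The network is generically controllable from $W$ if and only if

(a) the resistors, the inductors and the current sources of $W$ form a connected graph on $V$,

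(b) every cycle of inductors contains a voltage source of $W$, and

(c) every mixed block is touched by a source of $W$.
\end{theorem}
\begin{proof}
In a mode at $s=0$, the inductor voltages and capacitor currents vanish. Since $\sum_e(D^T\phi)_e\bar i_e=0$, the resistor currents and voltages vanish too. Thus the modes at $0$ are exactly the pairs in which $i$ is a circulation on the inductors and $\phi$ is constant across every resistor and inductor. No non-zero mode of this kind is hidden if and only if (a) and (b) hold.

{\bf If part:} It remains to consider a non-zero mode at $s\neq0$ for generic $\theta$. Let $\beta$ be its block from Lemma~\ref{lem:modes}(2). Every branch of $\beta$ carries a non-zero current. The two nodes of a current source touching $\beta$ are attached through distinct nodes of $\beta$, so their potentials differ. By (c) the mode is not hidden, and Lemma~\ref{lem:hid} applies.

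{\bf Only if part:} If (a) or (b) fails, a non-zero mode at $0$ is hidden. If a mixed block is untouched, its mode from Lemma~\ref{lem:modes}(1) is hidden. Both statements hold for every positive $\theta$.
\end{proof}

\begin{cor}\label{cor:hard}
A $\rho$-approximation for Problem~\ref{prob:src} gives a $\rho$-approximation for WTAP. Problem~\ref{prob:src} is APX-hard even with unit costs.
\end{cor}
\begin{proof}
In the network of Section~\ref{sec:tree}, conditions (a) and (b) always hold, and (c) says that the chosen paths cover the edges of the tree. Unweighted tree augmentation is APX-hard \cite{KKL}.
\end{proof}

\section{Source Selection as a Spanning Cover Problem}\label{sec:red}
We now isolate the combinatorial problem. Let $T$ be a rooted tree and $P$ a finite set of \emph{points}, each located at a vertex of $T$. The \emph{path} of an edge between two points is the path of $T$ between their locations. The edge \emph{crosses} the tree edges on this path. The path of a loop is a single vertex.

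\begin{prob}[Spanning cover]\label{prob:sc}
We are given a forest $J$ on $P$ that crosses each edge of $T$ at most once, and a set $\Li$ of further edges on $P$, called links, with costs $c\geqslant0$. Find a cheapest $F\subseteq\Li$ such that $(P,J\cup F)$ is connected and the paths of $F$ cover all vertices of $T$.
\end{prob}

We consider feasible instances only, and denote the optimal cost by $c^\star$.

\begin{theorem}\label{th:red}
For any $\rho\geqslant1$, a polynomial time $\rho$-approximation for Problem~\ref{prob:sc} gives one for Problem~\ref{prob:src}.
\end{theorem}
\begin{proof}
In each block that contains a cycle of inductors, take a cheapest set of voltage sources meeting all such cycles. To find it, weight each inductor by the cost of its cheapest source, or by $\infty$ if it has none, and take the inductors outside a maximum weight spanning forest of the inductors. Let $W_0$ be the union of these sets. A voltage source matters only for (b) and (c) in its own block, and $W_0$ satisfies both in the blocks considered. Hence some optimal selection uses exactly the voltage sources $W_0$ in these blocks.

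Let $T$ be the block tree with any root. Each node is a point located at itself. For each block $\beta$, consider the graph formed by its nodes, resistors and inductors. For each component of that graph, place a new point at $\beta$ and join it in $J$ to the nodes of the component. Each edge of $J$ crosses exactly one edge of $T$, and each edge of $T$ is crossed once, so $J$ is a forest.

Each current source becomes a link between its nodes, with the same cost. Each voltage source in a block without an inductor cycle becomes a loop at a point of that block, again with the same cost. Finally, add a loop of cost zero at every node, at every block that is not mixed, and at every block touched by $W_0$.

Connectivity of $J\cup F$ is condition (a). Covering $T$ is condition (c) for the blocks that $W_0$ does not touch. Thus $p^\star=p(W_0)+c^\star$, and every feasible $F$ gives a feasible selection of cost $p(W_0)+c(F)$.
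\end{proof}

\begin{rem}\label{rem:two}
Join nodes $1,2$ by a capacitor and nodes $2,3$ by a resistor and a capacitor in parallel. Offer current sources across $12$, $23$ and $13$ at costs $1$, $1$ and $1+\zeta$, where $0<\zeta<1$. The cheapest solution of (a) is $12$ and the cheapest solution of (c) is $23$. Together they cost $2$, while $p^\star=1+\zeta$.
\end{rem}

\section{Approximation Algorithm for Spanning Cover}\label{sec:alg}
The \emph{top} of a path or subtree is its vertex nearest the root. A path is \emph{vertical} if its top is one of its ends. The two \emph{halves} of a link are the vertical paths from the top of its path to the two ends. We say that a link contains a vertex when its path does. We begin with two standard facts about vertical paths.

\begin{lem}\label{lem:vert}
(1) Vertical paths that cover a tree can be trimmed in polynomial time to subpaths, possibly empty, that partition its vertices.

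(2) Give each half the cost of its link. A cheapest set of halves covering a given vertex set can be found in polynomial time. If every vertex of that set lies on at least $N$ links of some $Y\subseteq\Li$, the cost is at most $2c(Y)/N$.
\end{lem}
\begin{proof}
For (1), order the paths by increasing depth of their tops and give each vertex to the first path containing it. An earlier path meets a later one in an initial part of the later one. Hence each path keeps a subpath.

For (2), add an edge above the root and identify each vertex with the edge above it. The incidence matrix of vertices and vertical paths is then a network matrix, so it is totally unimodular \cite{Sch}. The covering linear program therefore has an integral optimum. Assigning $1/N$ to both halves of each link of $Y$ is feasible for it.
\end{proof}

Fix an integer $k\geqslant2$ and put
\[
\delta=1/k,\qquad K=4^k,\qquad N=18k^2,\qquad \rho=11/6+\delta .
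\]
The algorithm works on a tree $T'$ obtained from $T$ by contracting edges. Locations, paths and halves are then taken in $T'$.

\begin{defn}
A configuration consists of

(1) a partition $\U$ of the vertices of $T'$ into vertical paths, called segments, where each segment is owned by a link containing it and no link owns more than two, and

(2) a set $Z$ of links such that $J\cup Z$ is a spanning tree on $P$.
\end{defn}

The \emph{duties} of a link $\ell$ are the segments it owns and, if $\ell\in Z$, its membership in $Z$. Let $n(\ell)\leqslant3$ be their number and let $F=\{\ell:n(\ell)>0\}$. Give each duty of $\ell$ the weight $c(\ell)/n(\ell)$. This defines weights $w$ on $\U$ and on $Z$, with
\begin{equation}\label{eq:w}
w(\U)+w(Z)=c(F).
\end{equation}
Let $H_0=0$ and $H_j=1+\dots+1/j$. The \emph{potential} of the configuration is $\Phi=\sum_\ell H_{n(\ell)}c(\ell)$.

For a set $C$ of links, let $S(C)$ be the set of vertices of $T'$ on their paths.

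\begin{defn}\label{def:thin}
A non-empty set $C$ of links is thin if $S(C)$ induces a subtree, every vertex lies on at most $K$ links of $C$, and every vertex has at most $2K+1$ children in $S(C)$. A move is a pair $(C,X)$ such that $C$ is thin, $X\subseteq Z$, and $J\cup(Z\setminus X)\cup C$ is connected on $P$. Its gain is
\[
g(C,X)=w(X)+\sum_{U\in\U:\,U\subseteq S(C)}w(U).
\]
\end{defn}

To \emph{apply} a move, first remove $X$ from $Z$ and delete the segments contained in $S(C)$. These include all segments owned by links of $C$. Next let each link of $C$ own its two halves, and trim all the owned paths by Lemma~\ref{lem:vert}(1). Finally, extend $J\cup Z$ to a spanning tree using links of $C$. The result is again a configuration. The full procedure is given in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Local search for Problem~\ref{prob:sc}}\label{alg}
{\bf Input:} $T$, $P$, $J$, $\Li$, $c$ and an integer $k\geqslant2$
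\begin{algorithmic}[1]
\State $T'\gets T$
\State $Z\gets$ cheapest completion of $J$ to a spanning tree
\State $\U\gets$ cheapest cover of $T$ by halves, trimmed
\State $c_0\gets c(F)$ and $\eta\gets\delta c_0/(3|\Li|)$
\State If $c_0=0$, output $F$ and stop
\Loop
\State Contract every edge of $T'$ crossed by at least $N$ links of $Z$, and trim the images of the segments\label{st:con}
\State Find a move maximizing $g(C,X)-\rho\,c(C)$\label{st:move}
\State If the maximum is at most $\eta$, leave the loop
\State Apply the move
\EndLoop
\State $F'\gets$ links of a cheapest set of halves in $T$ covering the ends of all contracted edges\label{st:rep}
\end{algorithmic}
{\bf Output:} $F\cup F'$
\end{algorithm}

Three lemmas lead to the approximation ratio. We treat the complexity of Step~\ref{st:move} afterwards.

\begin{lem}\label{lem:pot}
Applying a move lowers $\Phi$ by at least $g(C,X)-\frac{11}{6}c(C)$. Step~\ref{st:con} yields a configuration and does not raise $\Phi$.
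\end{lem}
\begin{proof}
Removing $j$ of the $n$ duties of $\ell$ lowers $\Phi$ by $(H_n-H_{n-j})c(\ell)\geqslant jc(\ell)/n$. The removals therefore lower $\Phi$ by at least $g(C,X)$. Only links of $C$ receive new duties, which raises $\Phi$ by at most $H_3c(C)$. Under contraction, a segment becomes a vertical path that is still contained in its owner. Trimming creates no duties.
\end{proof}

\begin{lem}\label{lem:dec}
Any set $O$ of links covering the vertices of $T'$ can be partitioned into thin sets $C_1,\dots,C_t$ so that the segments contained in no $S(C_j)$ have total weight at most $\delta\,w(\U)$.
\end{lem}
\begin{proof}
For each vertex $v$, let $\ell(v)$ be a link of $O$ containing $v$ whose top is as deep as possible. For each segment $U$, let $O_U$ be a minimal subset of $\{\ell(v):v\in U\}$ that covers $U$. Links meet $U$ in intervals. By minimality, each vertex of $U$ lies on at most two links of $O_U$, and $\tp(U)$ lies on exactly one. A link of $O_U$ whose top is outside $U$ contains $\tp(U)$, so there is at most one such link.

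Call the segments and the links of $O$ \emph{objects}, and define a rooted forest $\Gamma$ on them as follows. The link of $O_U$ whose top is outside $U$, if there is one, is the parent of $U$. The other links of $O_U$ are the children of $U$. A link has at most one parent, because its top lies in only one segment. The top of a child always lies on its parent, and the top of a segment is strictly below the top of its parent. Hence $\Gamma$ has no cycles.

The \emph{level} of a segment is the number of segments among its proper ancestors in $\Gamma$. Choose the residue class of levels modulo $k$ with the least weight, and delete its segments from $\Gamma$. They weigh at most $\delta\,w(\U)$. Let $C_1,\dots,C_t$ be the link sets of the remaining components. A surviving segment $U$ is in the same component as all of $O_U$, so it is contained in some $S(C_j)$. A downward path in a component has at most $k-1$ segments, and thus at most $2k-1$ objects.

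It remains to prove thinness. Fix a vertex $x$ and let $Q$ be the path from the root of $T'$ to $x$. Call an object \emph{active} if it or one of its descendants in $\Gamma$ contains $x$. The top of an active object lies on $Q$. Since adjacent objects intersect, an active object and its descendants together cover $Q$ from that top down to $x$. We claim that every object has at most two active children.

Consider an active segment $U$, and let $y$ be the lowest vertex of $U\cap Q$. An active child $\ell$ of $U$ has its top in $U\cap Q$. It contains either $x$ or the top of one of its own active children. In the second case that vertex is on $Q$, below $\tp(\ell)$ and outside $U$, so it is below $y$. In both cases $\ell$ contains $y$. At most two links of $O_U$ do so.

Now suppose that a link $\ell$ has three active children $U_1,U_2,U_3$, whose tops $t_1,t_2,t_3$ appear in this order down $Q$. All three tops lie on $\ell$, strictly below $\tp(\ell)$. Since $\ell\in O_{U_2}$, we have $\ell=\ell(v)$ for some $v\in U_2$. The part of $\ell$ from $t_2$ downwards is a vertical path containing $v$ and $t_3$. As $t_3\notin U_2$, the vertex $v$ is above $t_3$, and so $v\in Q$.

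It follows that $U_1$ or one of its descendants contains $v$. That object cannot be a segment, since the only segment containing $v$ is $U_2$, a sibling of $U_1$. It cannot be a link either, since its top would be at or below $t_1$, contrary to the choice of $\ell(v)$. This proves the claim.

The active objects of a component thus form a binary tree with at most $2k-1$ layers. So at most $K$ links of $C_j$ contain $x$. Finally, the union of the objects of a component is a subtree with vertex set $S(C_j)$. At a vertex $x$, each link of the component uses at most two edges to children of $x$, and the segment containing $x$ uses at most one. Hence $x$ has at most $2K+1$ children in $S(C_j)$.
\end{proof}

\begin{lem}\label{lem:span}
If $J\cup C_1\cup\dots\cup C_t$ is connected on $P$, there are sets $X_j\subseteq Z$ such that each $J\cup(Z\setminus X_j)\cup C_j$ is connected and $\sum_jw(X_j)\geqslant w(Z)$.
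\end{lem}
\begin{proof}
Let $\nu(Y)$ be the number of components of $(P,J\cup Y)$, and let $Z_\tau$ consist of the links of $Z$ of weight at most $\tau$. Complete $J\cup C_j$ to a connected graph by running Kruskal's algorithm on $Z$, and let $X_j$ be the set of rejected links.

Exactly $\nu(Z_\tau)-1$ links of $Z$ are heavier than $\tau$, and $\nu(Z_\tau\cup C_j)-1$ of them are accepted. So $X_j$ has $\nu(Z_\tau)-\nu(Z_\tau\cup C_j)$ links heavier than $\tau$. By submodularity of the graphic rank function, the sum of these numbers over $j$ is at least
\[
\nu(Z_\tau)-\nu(Z_\tau\cup C_1\cup\dots\cup C_t)=\nu(Z_\tau)-1 .
\]
Integrating over $\tau\geqslant0$ gives the result.
\end{proof}

\begin{theorem}\label{th:ratio}
Algorithm~\ref{alg} applies at most $6k|\Li|$ moves and returns a feasible solution of cost at most $(11/6+9\delta)c^\star$.
\end{theorem}
\begin{proof}
The output contains $Z$, so it meets the connectivity requirement. A vertex of $T$ that is not an end of a contracted edge is still a vertex of $T'$, and the owner of its segment covers it in $T$. The other vertices are covered by $F'$. Thus the output is feasible.

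The initial $Z$ costs at most $c^\star$. The initial cover costs at most $2c^\star$, by Lemma~\ref{lem:vert}(2) applied to an optimal solution. Hence $c_0\leqslant3c^\star$, and initially $\Phi\leqslant2c_0$. We may assume $c_0>0$.

By Lemma~\ref{lem:pot}, each applied move lowers $\Phi$ by more than $\delta c(C)+\eta$. So there are at most $2c_0/\eta=6k|\Li|$ moves, and their sets $C$ have total cost at most $2kc_0$. Let $Y$ consist of the initial $F$ and all these sets. Then
\[
c(Y)\leqslant(1+2k)c_0\leqslant9kc^\star .
\]
Every link that was ever in $Z$ belongs to $Y$. Therefore each end of each contracted edge lies, in $T$, on at least $N$ links of $Y$. Lemma~\ref{lem:vert}(2) gives
\begin{equation}\label{eq:rep}
c(F')\leqslant 2c(Y)/N\leqslant\delta c^\star .
\end{equation}

Now consider the final configuration. An optimal solution covers $T$ and hence $T'$. Partition it by Lemma~\ref{lem:dec} and choose the sets $X_j$ by Lemma~\ref{lem:span}. Each $(C_j,X_j)$ is a move. By these lemmas, \eqref{eq:w} and the stopping rule,
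\[
(1-\delta)c(F)\leqslant\sum_j g(C_j,X_j)\leqslant\rho c^\star+|\Li|\eta
\leqslant(\tfrac{11}{6}+2\delta)c^\star .
\]
Since $\delta\leqslant1/2$, we have $1/(1-\delta)\leqslant1+2\delta$, and so $c(F)\leqslant(11/6+8\delta)c^\star$. Adding \eqref{eq:rep} proves the bound.
\end{proof}

It remains to implement Step~\ref{st:move}. This is where the contractions are needed. The sets $C$ and $X$ may be large, and links of $X$ may lie far from $S(C)$. However, after Step~\ref{st:con}, each edge of $T'$ is crossed by at most $N$ edges of $J\cup Z$.

\begin{lem}\label{lem:dp}
For fixed $k$, Step~\ref{st:move} can be carried out in polynomial time.
\end{lem}
\begin{proof}
Try each vertex $r$ as the top of $S(C)$. If $v$ is the lowest vertex of a segment $U$ whose top is at or below $r$, put $\pi(v)=w(U)$. Put $\pi(v)=0$ otherwise. Since $S(C)$ is a subtree with top $r$, the segments contained in it have total weight $\pi(S(C))$.

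Call the edges of $J\cup Z$ \emph{old}, with weight $0$ on $J$ and weight $w$ on $Z$. Call the links of $C$ \emph{new}, with weight $\rho c$. A link may occur in both roles, and is then regarded as two parallel edges. Taking $X$ to be the unused old links, our task is to choose a thin $C$ with top $r$ and some old edges that together connect $P$, so as to minimize their total weight minus $\pi(S(C))$. We use dynamic programming.

\emph{The table.} For $v$ strictly below $r$, let $T_v$ consist of $v$ and its descendants. Let $T_r$ be the whole of $T'$. An edge is \emph{inside} $v$ if both its ends are located in $T_v$, and it \emph{leaves} $v$ if exactly one is.

A \emph{partial solution} at $v$ consists of old edges inside $v$ and new links that are inside $v$ or leave $v$. The vertices of $T_v$ on its new links must form a subtree $S$ with top $v$, and the two bounds of Definition~\ref{def:thin} must hold on $T_v$. Its \emph{graph} consists of all points located in $T_v$ and its edges inside $v$. Its \emph{value} is the weight of this graph minus $\pi(S)$.

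Let $\Lambda$ be its set of new links leaving $v$. The \emph{terminals} of $(v,\Lambda)$ are the ends located in $T_v$ of the links of $\Lambda$ and of all old edges leaving $v$. There are at most $K+N$ of them. A graph \emph{realizes} a partition $\Pi$ of its terminals if each class lies in one component and each component contains a terminal. At $r$ nothing leaves, and we require instead that the graph be connected.

Let $f(v,\Lambda,\Pi)$ be the least value of a partial solution at $v$ with leaving set $\Lambda$ whose graph realizes $\Pi$. The table has polynomial size, and its single entry at $r$ is the minimum we seek.

\emph{The recurrence.} To compute $f(v,\Lambda,\Pi)$, enumerate the following data.

(i) A set $I$ of at most $2K+1$ children of $v$, namely those in $S$. The \emph{cell} is what remains of $T_v$ after deleting all $T_q$ with $q\in I$. The cell and these subtrees are the \emph{pieces}.

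(ii) A non-empty set $Y$ of at most $K$ new links whose paths meet the cell exactly in $v$, and whose members leaving $v$ form $\Lambda$. Let $\Lambda_q$ consist of its members leaving $q$.

(iii) A set $E_0$ of old edges joining different pieces. Each such edge crosses a tree edge $vq$ with $q\in I$, so there are at most $(2K+1)N$ candidates.

(iv) A partition $\Pi_q$ of the terminals of $(q,\Lambda_q)$ for each $q\in I$, and a partition $\Pi_0$ of the terminals of the cell. The latter are the points in the cell that are ends of links of $Y$ or of old edges with exactly one end in the cell. There are at most $2K+(2K+2)N$ of them.

There are polynomially many choices. For each, form a graph on the terminals of all pieces by making each class a clique and adding $E_0$ and the links of $Y$ inside $v$. This graph contains all terminals of $(v,\Lambda)$. Keep the choice if the graph realizes $\Pi$, or is connected when $v=r$. Give the choice the value
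\[
\sum_{q\in I}f(q,\Lambda_q,\Pi_q)+\mu+\omega-\pi(v).
\]
Here $\omega$ is the weight of $E_0$ and of the links of $Y$ inside $v$. The number $\mu$ is the least weight of a set of old edges within the cell that realizes $\Pi_0$ on the points of the cell.

The cell may be large, but $\mu$ is easy to compute because its old edges form a forest. The paths between terminals of one class are unique, so they must be taken. After contracting these paths and identifying all terminals, what remains is a minimum spanning tree problem. We put $\mu=\infty$ if either step is infeasible.

\emph{Correctness.} We claim that $f(v,\Lambda,\Pi)$ is the least value of a kept choice. Given a kept choice, combine optimal solutions of its pieces with $E_0$ and $Y$. Every point is joined to a terminal of its piece, and each clique represents connections present in that piece. We obtain a partial solution realizing $\Pi$, and each edge of its graph is counted exactly once in the stated value.

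Conversely, a partial solution realizing $\Pi$ determines $I$, the set $Y$ of its new links through $v$, and $E_0$. Delete $Y$ and $E_0$ from its graph, and let $\Pi_0$ and $\Pi_q$ record the components within the pieces. Each such component contains a terminal of its piece. Otherwise it would be a component of the whole graph containing neither a terminal of $(v,\Lambda)$ nor an end of a link of $Y$. For $v\neq r$ this contradicts realizing $\Pi$, and for $v=r$ it contradicts connectivity. All deleted edges join terminals of pieces, so this choice is kept. Its value is at most that of the partial solution, which proves the claim.

We fill the table from the leaves upwards and recover the move by backtracking.
\end{proof}

Our main result now follows.

\begin{theorem}\label{th:main}
For every fixed $\epsilon>0$, a deterministic polynomial time algorithm finds a feasible selection $W$ for Problem~\ref{prob:src} with $p(W)\leqslant(11/6+\epsilon)\,p^\star$.
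\end{theorem}
\begin{proof}
Take $k=\max\{2,\lceil9/\epsilon\rceil\}$. By Theorem~\ref{th:ratio} and Lemmas~\ref{lem:vert} and~\ref{lem:dp}, Algorithm~\ref{alg} is a polynomial time $(11/6+\epsilon)$-approximation for Problem~\ref{prob:sc}. Now apply Theorem~\ref{th:red}.
\end{proof}

\begin{rem}
The degree of our running time bound grows exponentially with $1/\epsilon$. The theorem establishes approximability, and we do not claim that the algorithm is practical as stated.
\end{rem}

\section{Special Cases}\label{sec:cases}
The ratio improves when either requirement of Problem~\ref{prob:sc} is trivial. First suppose that no charge can be trapped.

\begin{cor}
If $G$ has no cutset consisting only of capacitors, Problem~\ref{prob:src} has a polynomial time $(3/2+\epsilon)$-approximation for every fixed $\epsilon>0$.
\end{cor}
\begin{proof}
Here $J$ is connected, so $Z$ is always empty and each link has at most two duties. Replace $H_3=11/6$ by $H_2=3/2$ in the definition of $\rho$, in Lemma~\ref{lem:pot} and in Theorem~\ref{th:ratio}.
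\end{proof}

This class contains the networks of Section~\ref{sec:tree}, for which the corollary is the theorem of \cite{TZ2}. The second class consists of the non-separable networks.

\begin{cor}
If $G$ is a single block, Problem~\ref{prob:src} can be solved exactly in polynomial time.
\end{cor}
\begin{proof}
Condition (a) involves only current sources and is a minimum spanning tree problem. Condition (b) involves only voltage sources and is met optimally by $W_0$. The union of the two solutions costs at most $p^\star$. Every source touches the only block, so this union is feasible unless it is empty and the block is mixed. In that case a cheapest source is optimal.
\end{proof}

\begin{rem}
Replace the voltage sources by ammeters and the current sources by voltmeters. The unobservable modes of the source-free network are then exactly its hidden modes. All our results therefore hold for selecting meters that make the network generically observable.
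\end{rem}

\section{Conclusion}\label{sec:con}
We studied source selection for networks of resistors, capacitors and uncoupled inductors, taking the element values as the free parameters. The problem reduces to covering a tree by links that must also complete a spanning tree (Theorem~\ref{th:red}). A local search that treats both requirements in each exchange achieves the ratio $11/6+\epsilon$ in polynomial time for every fixed $\epsilon>0$ (Theorem~\ref{th:main}). The problem is at least as hard to approximate as weighted tree augmentation (Corollary~\ref{cor:hard}). We have not shown that $11/6$ is optimal, and it remains open whether the spanning tree requirement makes the problem strictly harder.

\begin{thebibliography}{99}
\bibitem{MCB} S. Moothedath, P. Chaporkar and M. N. Belur, ``Approximating constrained minimum input selection for state space structural controllability,'' arXiv:1704.04608, 2017.
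\bibitem{Lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Automatic Control}, vol. 19, 1974.
\bibitem{PKA} S. Pequito, S. Kar and A. P. Aguiar, ``On the complexity of the constrained input selection problem for structural linear systems,'' \emph{Automatica}, vol. 62, 2015.
\bibitem{Ols} A. Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Trans. Control of Network Systems}, vol. 1, 2014.
\bibitem{Wol} L. A. Wolsey, ``An analysis of the greedy algorithm for the submodular set covering problem,'' \emph{Combinatorica}, vol. 2, 1982.
\bibitem{Mur} K. Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
\bibitem{Lu} K.-S. Lu, \emph{Rational Function Systems and Electrical Networks with Multi-Parameters}. World Scientific, 2012.
\bibitem{HS} T. H. Hughes and M. C. Smith, ``Controllability of linear passive network behaviors,'' \emph{Systems \& Control Letters}, vol. 101, pp. 58--66, 2017.
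\bibitem{FJ} G. N. Frederickson and J. J\'aJ\'a, ``Approximation algorithms for several graph augmentation problems,'' \emph{SIAM J. Computing}, vol. 10, 1981.
\bibitem{TZ1} V. Traub and R. Zenklusen, ``A better-than-2 approximation for weighted tree augmentation,'' arXiv:2104.07114, 2021.
\bibitem{TZ2} V. Traub and R. Zenklusen, ``Local search for weighted tree augmentation and Steiner tree,'' arXiv:2107.07403, 2021.
\bibitem{CDKS} V. Cohen-Addad, M. Drygala, N. Klein and O. Svensson, ``A strong linear programming relaxation for weighted tree augmentation,'' arXiv:2603.29582, 2026.
\bibitem{RZZ} R. Ravi, W. Zhang and M. Zlatin, ``Approximation algorithms for Steiner tree augmentation problems,'' arXiv:2207.07983, 2022.
\bibitem{GLL} A. Gupta, E. Lee and J. Li, ``A local search-based approach for set covering,'' in \emph{Proc. Symposium on Simplicity in Algorithms}, 2023.
\bibitem{CN} N. Cohen and Z. Nutov, ``A $(1+\ln2)$-approximation algorithm for minimum-cost 2-edge-connectivity augmentation of trees with constant radius,'' \emph{Theoretical Computer Science}, vol. 489--490, 2013.
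\bibitem{Adj} D. Adjiashvili, ``Improved approximation for weighted tree augmentation with bounded costs,'' arXiv:1607.03791, 2016.
\bibitem{PW} J. W. Polderman and J. C. Willems, \emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}. Springer, 1998.
\bibitem{COSW} Y.-B. Choe, J. G. Oxley, A. D. Sokal and D. G. Wagner, ``Homogeneous multivariate polynomials with the half-plane property,'' \emph{Advances in Applied Mathematics}, vol. 32, 2004.
\bibitem{KKL} G. Kortsarz, R. Krauthgamer and J. R. Lee, ``Hardness of approximation for vertex-connectivity network design problems,'' \emph{SIAM J. Computing}, vol. 33, 2004.
\bibitem{Sch} A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\end{thebibliography}
\end{document}
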